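# Optimal controls of box-constrained tanh ODE policies can have arbitrary measurable biases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gottschalk, Burger and Gerdts derived a local minimum principle in $L^\infty$ for Reinforcement Learning with a policy generated by an ODE. We show that the class $L^\infty$ cannot be improved, even for real analytic data. We consider Gaussian policies of fixed variance, the activation $\tanh$, a symmetric box constraint and any finite-horizon environment with densities. Every measurable function with values in the bias box is then the bias of the unique optimal control for a suitable bounded analytic reward. Every measurable bang-bang bias occurs even with a constant weight matrix. For the latter result, we read the ODE as a Loewner equation with two fixed driving points and prove that its final map determines the switching signal. As an application, residual networks obtained by averaging the optimal control over a uniform grid can approach the optimal value more slowly than any prescribed rate. Finally, we study a one-dimensional example without an optimal control. If the initial density is locally bounded away from zero, the smallest optimality gap among controls whose bias has variation at most $N$ is of exact order $N^{-4}$.

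**MSC:** 49N60; 49K15; 90C40; 30C35

**Keywords:** Reinforcement learning; Neural ODE; Regularity of optimal controls; Loewner equation

## 1 Introduction

Necessary optimality conditions are usually stated for measurable controls, whereas error estimates for numerical methods need more regularity. In finite dimensions, analyticity closes a part of this gap. Sussmann [2] showed for analytic systems with one affine input that every reachable state can be reached by a control that is analytic on an open dense set of times.

Gottschalk, Burger and Gerdts [1] replace the network in a Reinforcement Learning (RL) policy by the ODE $\dot z=\tanh(W(s)z+b(s))$. This gives an optimal control problem with infinitely many ODEs, for which they prove a local minimum principle. They refer to the classical Euler error estimates for the passage back to a network, and they suggest choosing its depth by step size control. It is therefore natural to ask whether their optimal controls are better than measurable.

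The related positive results known to us use penalty terms. Bonnet et al. [3] obtain a unique Lipschitz continuous optimal control under a sufficiently large $L^2$ penalty. Isobe and Okumura [4] prove existence for regularized problems that are linear in the parameters. Hintermüller, Hinze and Korolev [5] base an adaptive choice of depth on an $H^1$ penalty.

We show that, in the problem of [1] with a symmetric box, analytic rewards can force any measurable bias. The main task is to recover a measurable control from its final map. For finite tanh networks, such identifiability results go back to Sussmann [6] and Fefferman [7]; see also Vlačić and Bölcskei [8]. We borrow from this literature the use of behavior at infinity and of complex singularities. Our competitors, however, are arbitrary measurable or relaxed controls in the box, so there is no first or last layer to remove.

For constant weights we use the Loewner equation in a strip, known from dipolar SLE [9]. Kager, Nienhuis and Kadanoff [10] solved the half-plane equation with two fixed driving points and equal growth rates. Roth and Schleißinger [11] proved that disjoint slits determine their driving functions when the rates are required to be constant. We need the converse arrangement, with fixed driving points and measurable rates, and we cannot assume that the generated set consists of slits.

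## 2 Reinforcement learning with an ODE policy

### 2.1 Ordinary and relaxed controls

Fix $d\ge1$ and $T,A,B>0$, and let $U=[-A,A]^{d\times d}\times[-B,B]^d$. A *control* is a Borel function $\theta=(W,b):[0,T]\to U$. Controls that agree almost everywhere are identified. We write $W_i$ for the $i$th row of $W$ and put $\mathbf 1=(1,\dots,1)^T$.

A *relaxed control* is a measure $\mu=\mu_s(d\theta)\,ds$ on $[0,T]\times U$, where each $\mu_s$ is a probability measure. Ordinary controls correspond to $\mu_s=\delta_{\theta(s)}$. The *final map* $\Phi_\mu(x)=z(T)$ is defined by

$$\dot z(s)=\int_U\tanh(Wz(s)+b)\,\mu_s(d\theta),\qquad z(0)=x, \tag{1}$$

with $\tanh$ applied componentwise. Note that $|z(s)-x|_\infty\le T$.

We use three standard facts [12]. The relaxed controls form a compact metrizable space in the weak* topology. The ordinary controls are dense in it. For every $x$, the map $\mu\mapsto\Phi_\mu(x)$ is continuous.

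### 2.2 Markov decision process

Our assumptions on the RL problem are as follows:

1. the state and action spaces are $\mathbb R^d$,
2. the environment has an initial density $p_0$, a transition density and a finite horizon $n$,
3. the action $u_k$ is Gaussian with mean $\Psi(x_k)$ and fixed covariance $\gamma^2I$, $\gamma>0$, and
4. the reward $r$ is bounded.

The objective is

$$J(\Psi)=-\mathbb E\sum_{k=0}^n r(x_k,u_k).$$

We abbreviate $J(\mu)=J(\Phi_\mu)$. Minimizing $J$ over ordinary controls is problem (20)–(23) of [1]. Throughout, optimal means globally optimal. The environment is otherwise arbitrary and may, for instance, be linear and Gaussian.

### 2.3 Rewards with a prescribed optimal policy

As is usual in inverse optimal control, we build the reward from the desired policy. For a relaxed control $\nu$, let

$$r_\nu(x,u)=\exp\bigl(-|u-\Phi_\nu(x)|^2\bigr).$$

Put $c_\gamma=(1+2\gamma^2)^{-d/2}$ and $J^*=-(n+1)c_\gamma$. Integrating over each action gives

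$$J(\Psi)-J^*=c_\gamma\sum_{k=0}^n\mathbb E\Bigl[1-\exp\Bigl(-\frac{|\Psi(x_k)-\Phi_\nu(x_k)|^2}{1+2\gamma^2}\Bigr)\Bigr]\ \ge\ \Delta(\Psi,\Phi_\nu), \tag{2}$$

where $\Delta$ denotes the contribution of $k=0$. It is an integral against $p_0$.

**Lemma 1** *The rewards $r_\nu$ extend to uniformly bounded holomorphic functions on a complex strip around $\mathbb R^{2d}$ that depends only on $d,A,T$. For the reward $r_\nu$, the infimum of $J$ over ordinary controls is $J^*$. A relaxed control $\mu$ attains $J^*$ if and only if $\Phi_\mu=\Phi_\nu$ on $\mathbb R^d$.*

*Proof* If $|\operatorname{Im}\zeta|\le\pi/4$, then $|\tanh\zeta|\le1$ and $|\operatorname{Im}\tanh\zeta|\le2|\operatorname{Im}\zeta|$. By Gronwall's inequality, (1) can therefore be solved for complex $x$ with $|\operatorname{Im}x|_\infty<\pi e^{-2dAT}/(4dA)$. There $\Phi_\mu$ is holomorphic and $|\Phi_\mu(x)-x|_\infty\le T$. In particular, its imaginary part is bounded, which proves the first claim.

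If $J(\mu)=J^*$, then (2) shows that $\Phi_\mu=\Phi_\nu$ on a set of positive measure, hence everywhere by analyticity. The converse also follows from (2). Finally, let ordinary controls $\theta_j$ converge to $\nu$. The trajectory densities converge pointwise, and so in $L^1$ by Scheffé's lemma. Thus $J(\theta_j)\to J^*$. □

## 3 Analytic optimal control problems

We recall the finite-dimensional result against which our examples should be compared.

**Theorem 1** (Sussmann [2]) *Consider a finite-dimensional system $\dot y=f_0(y)+\alpha f_1(y)$ with real analytic vector fields and a scalar control $\alpha\in[0,1]$. If a measurable control steers one state to another, then so does a control that is analytic on an open dense subset of its interval of definition.*

The simplest relaxed ODE policy has this form:

$$\dot z=\alpha(s)\tanh(z+B)+(1-\alpha(s))\tanh(z-B),\qquad z\in\mathbb R. \tag{3}$$

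Take finitely many copies of (3) and adjoin the time as a state. Theorem 1 shows that, on any finite set of initial values, every final map of (3) is reproduced by a control that is analytic on an open dense set.

For infinitely many systems, this conclusion can fail for a simple reason. The final states of $\dot y=\lambda y+\alpha$, with $\lambda$ ranging over an interval, give the Laplace transform of $\alpha$. In the RL problem there is no such parameter. All trajectories obey the same ODE, and all entries of $\theta$ are available to a competitor. We will see that the conclusion fails nevertheless.

## 4 Construction of the optimal controls

By Lemma 1, it suffices to find controls that are determined by their final maps.

### 4.1 Basic results on saturated neurons

For large initial values, the final map reveals some information on the parameters directly.

**Lemma 2** *Let $\xi\in\mathbb R^d$ and $\kappa>0$. Then $W_i\xi\ge\kappa$ holds $\mu$-a.e. if and only if*

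$$T+R\xi_i-\Phi_{\mu,i}(R\xi)=O(e^{-2\kappa R})\qquad(R\to\infty).$$

*Proof* The left-hand side equals $\int[1-\tanh(RW_i\xi+O(1))]\,d\mu$, with a uniform $O(1)$. Moreover, $e^{-2t}\le1-\tanh t\le2e^{-2t}$ for $t\ge0$. The upper bound gives one implication. If $W_i\xi\ge\kappa$ fails on a set of positive measure, then $\mu\{W_i\xi\le\kappa'\}>0$ for some $\kappa'\in(0,\kappa)$. The integral is then at least $ce^{-2\kappa'R}$ for large $R$, with $c>0$. □

**Lemma 3** *Let $\Phi_\mu=\Phi_\nu$. Suppose that $W_j\mathbf 1\ge\kappa>dA/2$ holds $\nu$-a.e. for all $j$. Then, for all $i$, all $\varepsilon=\pm1$ and all bounded Borel functions $\varphi$ on $[-A,A]^d$,*

$$\int\varphi(W_i)\,e^{-2sW_i\mathbf 1-2\varepsilon b_i}\,d(\mu-\nu)=0. \tag{4}$$

*Proof* By Lemma 2, the row sums are at least $\kappa$ also $\mu$-a.e. Fix $y\in\mathbb R^d$ and start at $x=\varepsilon(R\mathbf 1+y)$. For both controls, (1) gives

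$$\varepsilon z(s)=(R+s)\mathbf 1+y+O(e^{-2\kappa R}).$$

Inserting this into (1) and using $\tanh t=1-2e^{-2t}+O(e^{-4t})$, we get

$$\varepsilon(\Phi_{\mu,i}(x)-x_i)=T-2\int e^{-2(R+s)W_i\mathbf 1-2W_iy-2\varepsilon b_i}\,d\mu+O(e^{-4\kappa R}),$$

and likewise for $\nu$. Let $\lambda$ be the image of the signed measure $e^{-2sW_i\mathbf 1-2W_iy-2\varepsilon b_i}(\mu-\nu)$ under $(s,\theta)\mapsto2W_i\mathbf 1$. It is supported in $[2\kappa,2dA]$, and

$$H(R):=\int e^{-Rt}\,d\lambda(t)=O(e^{-4\kappa R}).$$

For $\operatorname{Re}\zeta<2\kappa$ we have

$$\int\frac{d\lambda(t)}{t-\zeta}=\int_0^\infty e^{\zeta R}H(R)\,dR.$$

The right-hand side is holomorphic for $\operatorname{Re}\zeta<4\kappa$, and $4\kappa>2dA$. Hence the left-hand side extends to an entire function. It vanishes at infinity and is therefore zero. In particular, $\lambda$ has total mass zero.

This is (4) for $\varphi(w)=e^{-2w\cdot y}$. Since $y$ is arbitrary and compactly supported measures are determined by their Laplace transforms, the claim follows. □

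### 4.2 Arbitrary measurable biases

The integrals in (4) do not in general tell us when a parameter value was used. They do so if the row sums increase, since these can then serve as clocks.

**Theorem 2** *Let $\hat\theta=(\hat W,\hat b)$ be a control whose row sums $\kappa_i(s)=\hat W_i(s)\mathbf 1$ are strictly increasing on $[0,T]$, with $\kappa_i(0)>dA/2$ for all $i$. Then $\hat\theta$ is the unique optimal control for the reward $r_{\hat\theta}$, even among relaxed controls.*

*In particular, let $\hat b:[0,T]\to[-B,B]^d$ be any measurable function, and let $V$ be any measurable matrix function with $V\mathbf 1=0$ and $|V_{ij}|\le A/8$. Then the conclusion holds for $\hat b$ together with*

$$\hat W(s)=A\Bigl(\frac58+\frac{s}{4T}\Bigr)\mathbf 1\mathbf 1^T+V(s).$$

Thus, $d^2$ of the $d^2+d$ degrees of freedom can be prescribed as arbitrary measurable functions within these bounds.

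*Proof* Let $\Phi_\mu=\Phi_{\hat\theta}$ and fix $i$. Let $\tau(k)$ be the Lebesgue measure of $\{s:\kappa_i(s)<k\}$. This function is continuous and nondecreasing, and $\tau(\kappa_i(s))=s$. Put $\psi(k)=2\int_0^k\tau$. For each $s$, the convex function $\psi(k)-2sk$ is minimal exactly where $\tau(k)=s$.

With $k=W_i\mathbf 1$, define

$$G(s,\theta)=e^{\psi(k)-2sk}\,\cosh\bigl(2b_i-2\hat b_i(\tau(k))\bigr)\,\bigl(1+|W_i-\hat W_i(\tau(k))|^2\bigr).$$

Each of the three positive factors is minimized by $\theta=\hat\theta(s)$. Hence $G(s,\theta)\ge G(s,\hat\theta(s))$. Equality forces $\tau(k)=s$, and then $b_i=\hat b_i(s)$ and $W_i=\hat W_i(s)$.

Expanding the hyperbolic cosine writes $G$ as a sum of two integrands of the form (4). Lemma 3 therefore gives

$$\int\bigl[G(s,\theta)-G(s,\hat\theta(s))\bigr]\,d\mu=0.$$

It follows that $(W_i,b_i)=(\hat W_i(s),\hat b_i(s))$ holds $\mu$-a.e. Since $i$ was arbitrary, Lemma 1 completes the proof. □

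### 4.3 Arbitrary switching sets

We now return to (3), where the weight is constant and no clock is available.

**Proposition 1** *Let $\alpha,\tilde\alpha:[0,T]\to[0,1]$ be measurable. If their final maps for (3) agree on $\mathbb R$, then $\alpha=\tilde\alpha$ almost everywhere.*

*Proof* Let $S=\{0<\operatorname{Im}\zeta\le\pi/2\}$ and $L=\mathbb R+i\pi/2$. Since $\coth(x+i\pi/2)=\tanh x$, equation (3) is the restriction to $L$ of the Loewner equation

$$\dot\zeta=v(s,\zeta):=\alpha(s)\coth(\zeta+B)+(1-\alpha(s))\coth(\zeta-B). \tag{5}$$

We consider (5) away from the points $\pm B+i\pi\mathbb Z$. Let $g_{s,t}$ be its evolution from time $s$ to time $t$, in either direction. This map is holomorphic and injective on the open set where it is defined. Objects belonging to $\tilde\alpha$ carry a tilde.

*Step 1: Properties of the flow.* We use

$$\coth(x+iy)=\frac{\sinh2x-i\sin2y}{\cosh2x-\cos2y}.$$

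The field $v$ is real on $L$ and on $\mathbb R\setminus\{\pm B\}$, so solutions in $S$ stay there as long as they exist. Along backward solutions in $S$, the imaginary part does not decrease and $\max(|\operatorname{Re}\zeta|,B)$ does not increase. Hence they exist down to time zero.

Thus $h_t:=g_{t,0}$ maps $S$ conformally onto the set $\Omega_t$ of points of $S$ whose forward solution exists on $[0,t]$. The sets $\Omega_t$ decrease with $t$, contain $L$, and are path-connected and relatively open in $S$.

Real solutions outside $[-B,B]$ move away from this interval. Therefore the sets

$$I_t:=g_{t,T}(\mathbb R\setminus[-B,B])=(-\infty,\ell_-(t))\cup(\ell_+(t),\infty)$$

increase with $t$. On $(-\infty,-B)$ the field is decreasing in space, so the forward maps are 1-Lipschitz there. The distance $\delta$ of such a solution from $-B$ satisfies $\dot\delta\le\coth\delta$. These two facts give

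$$0\le\ell_-(t')-\ell_-(t)\le\operatorname{arcosh}(e^{t'-t})\qquad(t\le t').$$

In particular, $\ell_-$ is continuous.

By assumption, $h_T=\tilde h_T$ on $L$, hence on $S$. Thus $\Omega_T=\tilde\Omega_T$, and $g_{0,T}=\tilde g_{0,T}$ on this set. By continuity, the last equality also holds on $\mathbb R\setminus[-B,B]$. Consequently $I_0=\tilde I_0$, and clearly $I_T=\tilde I_T$.

*Step 2: If $I_t\subset\tilde I_s$, then $\tilde\Omega_s\subset\Omega_t$.* Let $P\subset\tilde\Omega_s$ be a compact path starting at $i\pi/2$. We have to show $P\subset\Omega_t$. Choose $\eta>0$ such that

$$K=\{\zeta\in S:\operatorname{dist}(\zeta,P)\le\eta\}$$

is a compact subset of $\tilde\Omega_s$. Then $\operatorname{Im}\tilde g_{0,s}$ has a positive minimum on $K$. Choose $\delta\in(0,1)$ with $\pi^2(B+1)<\eta^2\log(1/\delta)$. We claim that

$$\operatorname{dist}\bigl(g_{0,\sigma}(P),\{\pm B\}\bigr)\ge\delta\quad\text{whenever }\sigma\le t\text{ and }P\subset\Omega_\sigma. \tag{6}$$

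Suppose that this fails at $-B$; the other point is treated in the same way. We use the classical length–area argument (Wolff's lemma, see [13]). Let $C_\rho$ be the open upper semicircle of radius $\rho<1$ around $-B$. By Step 1, its image under $h_\sigma$ lies in $S\cap\{|\operatorname{Re}\zeta|\le B+1\}$, a set of area $\pi(B+1)$. The Cauchy–Schwarz inequality yields

$$\int_\delta^1\frac{\operatorname{length}(h_\sigma(C_\rho))^2}{\pi\rho}\,d\rho\le\pi(B+1).$$

So $h_\sigma(C_\rho)$ has length less than $\eta$ for some $\rho\in(\delta,1)$. The path $g_{0,\sigma}(P)$ starts on $L$ and comes within $\delta$ of $-B$, so it meets $C_\rho$. Hence $h_\sigma(C_\rho)\subset K$.

Now let $\omega\in C_\rho$ tend to the outer endpoint $x=-B-\rho$. For $\omega$ near $x$, the solution starting at $\omega$ at time $\sigma$ exists up to $T$. Thus $h_\sigma(\omega)\in\Omega_T$, and the equality of the final maps gives

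$$\tilde g_{0,s}(h_\sigma(\omega))=\tilde g_{T,s}(g_{\sigma,T}(\omega)). \tag{7}$$

We have $g_{\sigma,T}(x)\in I_\sigma\subset I_t\subset\tilde I_s$. Therefore the right-hand side of (7) is holomorphic near $x$ and real at $x$. Its imaginary part tends to zero, which contradicts $h_\sigma(C_\rho)\subset K$. This proves (6).

The field $v$ is bounded on the part of $\overline S$ at distance at least $\delta/2$ from $\pm B$. By (6), the solutions starting on $P$ can be continued in steps of a fixed length until time $t$. Hence $P\subset\Omega_t$.

*Step 3: Comparison of the two evolutions.* Fix $t$. By Step 1 and the intermediate value theorem, there is an $s$ with $\tilde\ell_-(s)=\ell_-(t)$. We show that

$$s=t\qquad\text{and}\qquad g_{t,T}=\tilde g_{s,T}\ \text{ on }(-\infty,-B). \tag{8}$$

One of the sets $I_t$ and $\tilde I_s$ contains the other. As (8) is symmetric, we may assume $I_t\subset\tilde I_s$.

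By Step 2, $\phi=g_{0,t}\circ\tilde h_s$ is a holomorphic map of $S$ into itself that preserves $L$. As in (7), it coincides near $(-\infty,-B)$ with $g_{T,t}\circ\tilde g_{s,T}$. By the choice of $s$, this continuation maps $(-\infty,-B)$ increasingly onto itself.

Put $\chi(\zeta)=\phi(\zeta)-\zeta$. Its imaginary part is bounded and harmonic, vanishes on $L$, and has nonnegative lower limits on $\mathbb R$. By the maximum principle for bounded harmonic functions on a strip, $\operatorname{Im}\chi\ge0$. It also vanishes on $(-\infty,-B)$. The Cauchy–Riemann equations now show that $\chi$ is nonincreasing along $L$ and nondecreasing along $(-\infty,-B)$.

We have $v\to\pm1$ as $\operatorname{Re}\zeta\to\pm\infty$. Along $L$, the function $\chi$ therefore runs from $s-t$ to $t-s$, which gives $s\ge t$. Along $(-\infty,-B)$, it runs from $s-t$ to $0$, which gives $s\le t$. Thus $s=t$ and $\chi=0$ on $(-\infty,-B)$, proving (8).

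Since the final maps agree, (8) implies $g_{0,t}(x)=\tilde g_{0,t}(x)=:x_t$ for every $t$ and any fixed $x<-B$. Differentiation gives

$$(\alpha(t)-\tilde\alpha(t))\bigl(\coth(x_t+B)-\coth(x_t-B)\bigr)=0\quad\text{a.e.}$$

The second factor never vanishes. □

It remains to exclude competitors that use the rest of the box. For measurable $\alpha:[0,T]\to[0,1]^d$, let $\nu^\alpha$ be the relaxed control with $W=AI$ and independent biases $b_i\in\{-B,B\}$, where $b_i=B$ has probability $\alpha_i(s)$.

**Theorem 3** *A relaxed control $\mu$ is optimal for the reward $r_{\nu^\alpha}$ if and only if it is concentrated on $W=AI$, $b\in\{-B,B\}^d$ and satisfies $\mu_s\{b_i=B\}=\alpha_i(s)$ a.e. for all $i$. In particular:*

*(a) For arbitrary measurable sets $E_1,\dots,E_d\subset[0,T]$ and $\alpha_i=1_{E_i}$, the unique optimal control is $W=AI$, with $b_i=B$ on $E_i$ and $b_i=-B$ elsewhere.*

*(b) If some $\alpha_i$ lies in $(0,1)$ on a set of positive measure, no ordinary optimal control exists.*

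*Proof* The stated conditions imply $\Phi_\mu=\Phi_{\nu^\alpha}$. Conversely, assume this equality. Lemma 2 gives $W_i\xi\ge A$ $\mu$-a.e., simultaneously for all rational $\xi$ with $\xi_i=1$. This forces $W_{ij}=0$ for $j\ne i$ and $W_{ii}=A$. Hence the equations decouple.

We apply Lemma 3 to each coordinate, with $d=1$, $\kappa=A$ and $\varphi=1$. Adding the identities for $\varepsilon=\pm1$ gives

$$\int e^{-2As}(\cosh2B-\cosh2b_i)\,d\mu=0.$$

So $|b_i|=B$ holds $\mu$-a.e. After multiplying both $z$ and $s$ by $A$, each coordinate obeys (3) on $[0,AT]$. Proposition 1 and Lemma 1 complete the proof. □

Suppose that $E_1$ and its complement both have positive measure in every interval. Then no representative of the optimal control in (a) is continuous at any point. This is the announced contrast with Theorem 1.

## 5 Application

We give two lower bounds for discretizations. The first concerns networks read off from an optimal control. The second concerns all controls of limited variation.

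### 5.1 Euler discretization of the optimal control

Given a control $\hat\theta$, let $(W^j,b^j)$ be its mean over the $j$th of $N$ equal cells of $[0,T]$. Let $\Psi_N$ be the final map of the residual network

$$z^{j+1}=z^j+\frac TN\tanh(W^jz^j+b^j),\qquad j=0,\dots,N-1.$$

**Corollary 1** *For every positive sequence $\epsilon_N\to0$, there is a reward $r_{\hat\theta}$ with unique optimal control $\hat\theta$ such that $J(\Psi_N)-J^*\ge\epsilon_N$ for all sufficiently large $N$.*

*Proof* Let $K_k=(2^{-k}T,2^{1-k}T]$ for $k\ge1$. Let $\mathcal B$ be the set of relaxed controls concentrated on $W=AI$, $b\in\{\pm B\}^d$. Let $\mathcal C_k$ consist of those $\mu$ with

$$\int(B^2-b_1^2)\,d\mu\ge B^2|K_k|/2.$$

Both sets are compact, and by Theorem 3 they have no final map in common. The continuous function $\Delta(\Phi_\mu,\Phi_\nu)$ therefore has a positive minimum $2\delta_k$ on $\mathcal C_k\times\mathcal B$.

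Let $\theta^N$ be the piecewise constant control with values $(W^j,b^j)$. The Euler estimate on each cell gives $\sup|\Psi_N-\Phi_{\theta^N}|\le C/N$, independently of $\hat\theta$. Hence we can choose $N_1<N_2<\dots$ such that, for $N\ge N_k$:

- $\epsilon_N\le\delta_k$,
- replacing $\Phi_{\theta^N}$ by $\Psi_N$ changes $\Delta$ by at most $\delta_k$, and
- the cells contained in $K_k$ cover at least two thirds of it.

Take $\hat W=AI$. On $K_k$, let all biases alternate between $B$ and $-B$ on intervals of length $T/(2N_{k+1})$. By Theorem 3, this control is the unique optimum for $r_{\hat\theta}$.

If $N_k\le N<N_{k+1}$, the mean bias on each cell inside $K_k$ has modulus at most $B/2$. Thus $\theta^N\in\mathcal C_k$, and (2) gives $J(\Psi_N)-J^*\ge\delta_k\ge\epsilon_N$. □

Corollary 1 does not bound the best network of depth $N$, whose parameters may be chosen differently.

### 5.2 A sharp bound for controls of limited variation

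We now quantify Theorem 3(b) for $\alpha\equiv1/2$. The ODE is solved exactly, and the weight may be any measurable function with values in $[-A,A]$.

**Theorem 4** *Let $d=1$, let the reward be $r_{\nu^\alpha}$ with $\alpha\equiv1/2$, and let $p_0$ be bounded away from zero on compact sets. There are constants $c,C>0$ such that, for all $N\ge4B$,*

$$cN^{-4}\le\inf\{J(w,b):\operatorname{Var}(b)\le N\}-J^*\le CN^{-4}.$$

An admissible piecewise polynomial bias with $M$ coefficients in total has variation at most $2BM$. Thus neither free switching times nor high polynomial degrees improve on the order $M^{-4}$.

*Proof* By scaling, we may assume $A=1$. Write $\tanh(z\pm B)=X(z)\pm Y(z)$. Then $X$ is odd, and $Y$ is even and positive. The target $\Phi^*$ is the final map of $\dot z=X(z)$.

For the upper bound, take $m=\lfloor N/(4B)\rfloor$ steps of length $h=T/m$, with $w=1$. In each step use the biases $B,-B,B$ for the times $h/4,h/2,h/4$. This control has variation $4Bm$. It is Strang's splitting [14] for $X$, and all derivatives of the fields are bounded. Its final map therefore differs from $\Phi^*$ by $O(m^{-2})$ uniformly, and (2) gives the upper bound.

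For the lower bound, let $\Phi$ and $\Phi^\circ$ be the final maps of $(w,b)$ and $(1,b)$. Let $\zeta$ solve $\dot\zeta=\tanh(\zeta+b)$, $\zeta(0)=0$. Put

$$P=\int_0^T(B-|b|)\,ds,\qquad Q=\int_0^T(1-w)\,ds,\qquad Z=\int_0^T\zeta^2\,ds+\zeta(T)^2,$$

$$e_a=\|\Phi-\Phi^*\|_{L^2(-a,a)},\qquad F(x)=\Phi(x)-\Phi(-x)-2\Phi^*(x).$$

Define $F^\circ$ in the same way from $\Phi^\circ$. In Steps 1–4, constants depend only on $B$ and $T$.

*Step 1: The odd part of the error is of second order.* We show that

$$|\partial_x^jF^\circ(x)|\le Ce^{-2|x|}(P+Z),\qquad j=0,1,2. \tag{9}$$

Let $\omega=\operatorname{sign}b$, with $\operatorname{sign}0=1$. All derivatives of $\tanh$ of positive order are $O(e^{-2|z|})$. By the variational equations, replacing $b$ by $B\omega$ changes $\Phi^\circ$ and its first two derivatives by at most $Ce^{-2|x|}P$.

Put $V(s)=\int_0^s\omega$. We have $\dot\zeta=X(\zeta)+\omega Y(\zeta)+O(B-|b|)$. Dividing by $Y(\zeta)$ and integrating gives $|V(s)|\le C(|\zeta(s)|+\int_0^T|\zeta|+P)$. Hence

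$$\int_0^TV^2\,ds+V(T)^2\le C(P+Z). \tag{10}$$

For $|\lambda|\le1$, let $y^\lambda(x)$ be the final map of $\dot y=X(y)+\lambda\omega Y(y)$. By parity, $y^{-1}(x)=-y^1(-x)$. After the replacement of $b$, the function $F^\circ$ thus becomes the second difference $y^1+y^{-1}-2y^0$. It suffices to bound $\partial_\lambda^2y^\lambda$.

We use Goh's transformation [15]. Let $\Gamma(t,\eta)$ be the flow of $Y$, and substitute $y=\Gamma(\lambda V,\eta)$. Then

$$\dot\eta=G(\lambda V,\eta),\qquad\eta(0)=x,\qquad G=X(\Gamma)/\Gamma_\eta.$$

For $|t|\le T$, all derivatives of positive order of $G$ and of $\Gamma-\eta$ are $O(e^{-2|\eta|})$. Moreover, $|\eta-x|\le C$. The derivatives with respect to $\lambda$ start at zero and satisfy

$$\dot\eta_\lambda=G_\eta\eta_\lambda+G_tV,\qquad\dot\eta_{\lambda\lambda}=G_\eta\eta_{\lambda\lambda}+G_{tt}V^2+2G_{t\eta}V\eta_\lambda+G_{\eta\eta}\eta_\lambda^2.$$

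Gronwall's inequality bounds them by $Ce^{-2|x|}\int|V|$ and $Ce^{-2|x|}\int V^2$, respectively. Differentiating these equations gives the same bounds for their first two $x$-derivatives. The chain rule for $y^\lambda=\Gamma(\lambda V(T),\eta(T))$ now yields

$$|\partial_x^j\partial_\lambda^2y^\lambda(x)|\le Ce^{-2|x|}\Bigl(\int_0^TV^2\,ds+V(T)^2\Bigr),\qquad j\le2.$$

Together with (10), this proves (9).

*Step 2: The error near zero controls $P+Z$.* Put

$$D=(\tanh(\zeta+B)-\dot\zeta)(\dot\zeta-\tanh(\zeta-B)).$$

As $|\zeta|\le T$, we have $D\ge c(B-|b|)$. Expanding the product gives

$$1-\dot\zeta^2=D+\frac{2\cosh2\zeta}{\cosh2\zeta+\cosh2B}-2X(\zeta)\dot\zeta. \tag{11}$$

The fraction is at least $\operatorname{sech}^2B+c\zeta^2$. Since $|X(z)|\le|z|$, we also have $\int_0^T2X(\zeta)\dot\zeta\,ds\le\zeta(T)^2$. Furthermore,

$$\log(\Phi^\circ)'(0)=\int_0^T(1-\dot\zeta^2)\,ds,\qquad\log(\Phi^*)'(0)=T\operatorname{sech}^2B.$$

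Both derivatives are at least one, and their difference is $(F^\circ)'(0)/2$. Integrating (11) therefore gives

$$P+Z\le C\bigl(|(F^\circ)'(0)|+\zeta(T)^2\bigr).$$

Since $F^\circ(0)=0$, Taylor's formula and (9) give $|(F^\circ)'(0)|\le|F^\circ(x)|/x+Cx(P+Z)$ for $x>0$. Fix $\delta\in(0,1)$ small enough to absorb the last term for $x\le\delta$. Then

$$P+Z\le C\bigl(|F^\circ(x)|+\Phi^\circ(0)^2\bigr),\qquad x\in[\delta/2,\delta].$$

On $[-1,1]$, Gronwall's inequality gives $|\Phi-\Phi^\circ|\le CQ$. The function $f=\Phi-\Phi^*$ and its derivative are uniformly bounded, so

$$\Phi(0)^2=f(0)^2\le\int_0^1(f^2+2|ff'|)\,dx\le Ce_1.$$

Averaging over $x\in[\delta/2,\delta]$ and using $Q\le2T$, we obtain

$$P+Z\le C(e_1+Q). \tag{12}$$

*Step 3: The error far from zero controls $Q$.* Let $a\ge2T$ and $x\in[a,a+1]$. Let $y$ and $y^\circ$ be the trajectories from $x$ for $(w,b)$ and $(1,b)$. By comparison, $y^\circ\ge y\ge a/2$. Hence

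$$\dot y^\circ-\dot y\ge\tanh(y+b)-\tanh(wy+b)\ge ca\,e^{-2a}(1-w).$$

Comparison also gives $\Phi^\circ(-x)\le\Phi(-x)$. Thus $F^\circ(x)-F(x)\ge ca\,e^{-2a}Q$. We integrate over $[a,a+1]$ and use (9) and (12) to get

$$ca\,Q\le C(e_1+Q)+2e^{2a}e_{a+1}.$$

The constants do not depend on $a$. Fixing $a$ large enough gives $Q\le Ce_{a+1}$, and so

$$P+Z\le Ce_{a+1}. \tag{13}$$

*Step 4: Limited variation keeps $P+Z$ away from zero.* Divide $[0,T]$ into $m=\lceil8N/B\rceil$ cells of length $h$. On at least half of them, $b$ oscillates by at most $B/4$. Consider such a cell.

If $|b|\le3B/4$ throughout, the cell contributes at least $Bh/4\ge ch^3$ to $P$. Otherwise, $b$ has constant sign and $|b|\ge B/2$ on the cell. Whenever $|\zeta|\le B/4$, the velocity $\dot\zeta$ then has this sign and modulus at least $\tanh(B/4)$. For a sufficiently small constant $c_1$, the trajectory thus spends at most half of the cell in $[-c_1h,c_1h]$. The cell contributes at least $ch^3$ to $Z$.

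Summation gives $P+Z\ge cN^{-2}$, and (13) gives $e_{a+1}\ge cN^{-2}$. Finally, $|\Phi-\Phi^*|\le2T$, and $p_0$ is bounded below on $[-a-1,a+1]$. By (2),

$$J(w,b)-J^*\ge c'e_{a+1}^2\ge c''N^{-4},$$

where the constants now also depend on $p_0$ and $\gamma$. □

## 6 Conclusion

For tanh policies with a symmetric box constraint, analyticity of the environment and the reward implies nothing about the optimal bias beyond bounded measurability. The class $L^\infty$ in the minimum principle of [1] is therefore the right one. Without further assumptions, that principle can be supplemented neither by an existence theorem nor by a convergence rate for the Euler scheme built from cell means. The scalar example isolates the cause: finitely many initial values always admit a control that is analytic on an open dense set, while a set of positive measure determines the measurable control completely.

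Our rewards are constructed so that the optimal mean is best possible in every state, and our uniqueness proofs use the bounds of the box. We make no claim about generic rewards or penalized problems. It remains open which assumptions on an unpenalized problem give enough regularity to justify choosing the depth by step size control.

**Abbreviations**

ODE, ordinary differential equation; RL, Reinforcement Learning; SLE, Schramm–Loewner evolution.
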